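# The Shortest Universal Input for Systems with a Full-Rank Input Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** An input is *universal* for a class of linear systems if, for every system in the class and every initial state, the resulting data span all trajectories of length $L$. For the class of all controllable systems with $n$ states and $m$ inputs, universality is known to be equivalent to persistency of excitation, which takes $(m+1)(n+L)-1$ samples. We determine how far this can be improved when the input matrix is also known to have full column rank: the shortest universal input has exactly $(m+1)(n+L)-\lceil m^2/2\rceil$ samples. We obtain the exact length for every lower bound on this rank. For a bound on the controllability index, we give two-sided estimates, and the exact length if the bound is $\lceil n/m\rceil$ and $n\ge m^4/2$.

## I. Introduction

According to the fundamental lemma of Willems et al. [1], one experiment on a controllable linear system with $n$ states reveals all trajectories of length $L$, provided that its input is persistently exciting of order $n+L$. Shakouri, van Waarde and Camlibel [2] proved that no other input works for all controllable systems and all initial states. With $m$ input channels, such a *universal* experiment therefore takes $(m+1)(n+L)-1$ samples. Universality for subsets of the controllable systems was left open in [2].

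Several subsets have been considered. A bound on the degree of the minimal polynomial of $A$ lowers the required order of excitation [3], but a nontrivial bound holds only on a set of measure zero. Prior knowledge of controllability and stabilizability is studied in [4]. Closest to our work is [5], which treats general prior knowledge for identification from input-state data. There, persistency of excitation is shown to remain necessary for every open set of controllable single-input systems, and under a norm bound on $B$. That paper also gives a sufficient condition, to be checked for each system in the set, and an example with $n=1$, $m=2$ in which one sample is saved. Shortest experiments for robust stabilization of all controllable systems from the zero state are found in [6]. Online designs [7], [8] can be much shorter than all of these, but they react to the measurements.

The counterexamples in [2] are allowed to have linearly dependent actuators, which most applications rule out. This leads to the question:

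> *How short can a universal input be if $B$ is known to have full column rank?*

We prove that the answer is $(m+1)(n+L)-\lceil m^2/2\rceil$. For $m=n$ and $L=1$, this is asymptotically half the length required by persistency of excitation. The minimum is attained by a train of $m$ pulses, whereas almost every input of the same length fails. Our main contribution is the lower bound, which holds for arbitrary real inputs. We then extend the analysis to a bound on the controllability index. To our knowledge, the shortest length was not known for either class.

Section II formulates the problem, and Section III solves it for a bound on the rank of $B$. Section IV treats the controllability index and draws further consequences. Examples and conclusions follow in Sections V and VI.

#### Notation

We write $[a,b]$ for an integer interval, which is empty if $a>b$, and $\mathbf e_j$ for the $j$th unit vector. The vector $v_{[0,T-1]}$ stacks $v(0),\dots,v(T-1)$. The Hankel matrix $\mathcal H_k(v_{[0,T-1]})$ has the columns $v_{[t,t+k-1]}$, $t\in[0,T-k]$. The signal is *persistently exciting of order $k$* if this matrix has full row rank. The shift is $\sigma v(t)=v(t+1)$. *Generic* means outside a proper algebraic subset.

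Let $\mathcal P_e$ be the space of real polynomials in $z$ of degree at most $e$, with $\mathcal P_e=\{0\}$ for $e<0$. For $f\in\mathcal P_e^q$, the value $f(\infty)$ is the coefficient of $z^e$. Put $\overline{\mathbb C}=\mathbb C\cup\{\infty\}$.

We use two classical facts. First [9], for every nonzero $g\in\mathbb R[z]^q$ there is a *minimal basis* $\phi_i\in\mathcal P_{c_i}^q$, $i\in[1,q-1]$, with *minimal indices* $0\le c_1\le\dots\le c_{q-1}$, such that:

- **(F1)** for every $e$, the solutions $\phi\in\mathcal P_e^q$ of $g^\top\phi=0$ form the space $\bigoplus_i\mathcal P_{e-c_i}\phi_i$;
- **(F2)** the vectors $\phi_i(\lambda)$ are linearly independent for every $\lambda\in\overline{\mathbb C}$;
- **(F3)** $\sum_i c_i=\deg g$ if the entries of $g$ are coprime.

Second, let $M_0,M_1$ be matrices of equal size, and let $\bar M_1$ be the map induced by $M_1$ from the kernel of $M_0$ to the cokernel of $M_0$. A Schur complement gives
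$$\operatorname{rank}(M_0+\varepsilon M_1)\ge\operatorname{rank}M_0+\operatorname{rank}\bar M_1\tag{1}$$
for all small $\varepsilon\neq0$. This is the usual starting point in the study of matrix spaces of bounded rank [10].

## II. Problem Statement

Fix positive integers $n,m,p,L$ and consider
$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),$$
with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and $y(t)\in\mathbb R^p$. Let $\mathfrak B_L(A,B,C,D)$ be the space of input-output trajectories of length $L$. We want data of length $T\ge L$ to satisfy
$$\mathfrak B_L(A,B,C,D)=\operatorname{im}\begin{bmatrix}\mathcal H_L(u_{[0,T-1]})\\ \mathcal H_L(y_{[0,T-1]})\end{bmatrix}.\tag{2}$$
A trajectory is a linear function of its input and initial state. Hence, (2) follows from
$$\operatorname{rank}\begin{bmatrix}\mathcal H_L(u_{[0,T-1]})\\ \mathcal H_1(x_{[0,T-L]})\end{bmatrix}=mL+n.\tag{3}$$

**Proposition 1** ([1], [2, Thm. 4]). *An input yields (2) for every controllable system and every initial state if and only if it is persistently exciting of order $n+L$.*

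The shortest such input has length $T_{\rm pe}:=(m+1)(n+L)-1$. Necessity fails once the actuators are known to be independent.

**Example 2.** Let $n=m=2$ and $L=1$, so that $T_{\rm pe}=8$. Let $B$ be invertible and apply the seven samples $0,\mathbf e_1,0,0,\mathbf e_2,0,0$. Suppose that $w^\top x(t)+v^\top u(t)=0$ on $[0,6]$ with $w\ne0$. Let $\mathcal N$ be the unobservable subspace of $(w^\top,A)$. The equations at $t=2,3,5,6$ give $x(2),x(5)\in\mathcal N$, so $B\mathbf e_2=x(5)-A^3x(2)\in\mathcal N$. Thus $\mathcal N=\ker w^\top$, which contains $x(0)$. But then $B\mathbf e_1=x(2)-A^2x(0)\in\mathcal N$, contradicting invertibility. Hence $w=0$, then $v=0$, and (3) holds.

To treat the rank of $B$ and the controllability index together, let $\mathcal C_\nu(A,B):=[B\ \ AB\ \cdots\ A^{\nu-1}B]$. For integers $1\le\nu\le r\le\min\{n,m\nu\}$, define
$$\mathcal M_{\nu,r}:=\{(A,B,C,D)\mid (A,B)\text{ is controllable and }\operatorname{rank}\mathcal C_\nu(A,B)\ge r\}.$$
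These sets are open and dense. The set $\mathcal M_{1,r}$ expresses that $\operatorname{rank}B\ge r$, and $\mathcal M_{\nu,n}$ that the controllability index is at most $\nu$.

**Definition 3.** An input $u_{[0,T-1]}$ with $T\ge L$ is *universal for $\mathcal M_{\nu,r}$* if (2) holds for every system in $\mathcal M_{\nu,r}$ and every initial state. We denote the least length of such an input by $T_{\nu,r}$.

Our problem is to find $T_{\nu,r}$.

## III. Main Results

**Theorem 4.** *For every $r\in[1,\min\{m,n\}]$,*
$$T_{\rm pe}-T_{1,r}=\frac{r(r-1)}2+(m+1-r)\left\lfloor\frac{r-1}2\right\rfloor.\tag{4}$$
*In particular, if $m\le n$, the shortest input that is universal for the controllable systems with $\operatorname{rank}B=m$ has length*
$$T_{1,m}=(m+1)(n+L)-\lceil m^2/2\rceil.$$

The proof uses four lemmas, which we state for general $\nu$. Given $u_{[0,T-1]}$ and $e\ge0$, write the left kernel of its Hankel matrix of depth $e+1$ as
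$$\mathcal K_e:=\{\eta\in\mathcal P_e^m\mid \eta(\sigma)^\top u(t)=0\text{ for all }t\in[0,T-1-e]\}.$$
Note that $\mathcal K_{e-1}+z\mathcal K_{e-1}\subseteq\mathcal K_e$.

For $\eta\in\mathbb R[z]^m$, let $V(\eta)$ and $W(\eta)$ be the image and kernel of the map $\phi\mapsto\eta^\top\phi$ on $\mathcal P_{\nu-1}^m$. Define
$$\rho(\eta):=\dim V(\eta),\qquad \rho_e:=\max_{\eta\in\mathcal K_e}\rho(\eta),\qquad e_0:=n+L-r.$$
For $\nu=1$, $\rho(\eta)$ is the rank of the coefficient matrix of $\eta$. If $\eta\neq0$ has minimal indices $c_i$, then (F1) gives
$$\rho(\eta)=\nu+\textstyle\sum_{i=1}^{m-1}\min\{c_i,\nu\}.\tag{5}$$

The first lemma says that a universal input may have a Hankel kernel, as long as all its elements have small rank.

**Lemma 5.** *An input $u_{[0,T-1]}$ with $T\ge L$ is universal for $\mathcal M_{\nu,r}$ if and only if*
$$\rho_{e_0+t}\le t\quad\text{for all }t\in[0,r-1].\tag{6}$$
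*This is also equivalent to (3) holding for every system in $\mathcal M_{\nu,r}$ and every initial state.*

*Proof.* Assume (6). We prove (3). Suppose that
$$w^\top x(t)+v(\sigma)^\top u(t)=0\quad\text{for all }t\in[0,T-L],\tag{7}$$
where $w\in\mathbb R^n$ and $v\in\mathcal P_{L-1}^m$. If $w=0$, then $v\in\mathcal K_{L-1}\subseteq\mathcal K_{e_0}=\{0\}$.

If $w\neq0$, factor out the unobservable subspace of $(w^\top,A)$. This gives a minimal triple $(\bar A,\bar B,\bar w^\top)$ of some order $k\in[1,n]$, with
$$\operatorname{rank}\mathcal C_\nu(\bar A,\bar B)\ge\max\{1,r-n+k\}.$$
Let $\chi$ be the characteristic polynomial of $\bar A$, let $e=k+L-1$, and put
$$\eta^\top=\chi v^\top+\bar w^\top\operatorname{adj}(zI-\bar A)\bar B.$$
Applying $\chi(\sigma)$ to (7) shows that $\eta\in\mathcal K_e$. For $\beta\in\mathbb R^m$ we have
$$\eta^\top z^j\beta\equiv\bar w^\top\operatorname{adj}(zI-\bar A)\bar A^j\bar B\beta\pmod\chi.$$
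By observability, $\bar x\mapsto\bar w^\top\operatorname{adj}(zI-\bar A)\bar x$ is injective modulo $\chi$. Hence $\rho(\eta)\ge\max\{1,r-n+k\}=\max\{1,e-e_0+1\}$, contradicting (6). This proves (3), and thus (2).

Conversely, let $e\in[e_0,n+L-1]$ and $\eta\in\mathcal K_e$ satisfy $\rho(\eta)>e-e_0$. With $k=e-L+1\in[1,n]$, this reads $\rho(\eta)\ge r-n+k$. We use a diagonal version of the construction in [2, Lem. 5] in dimension $k$, and then enlarge the system.

Evaluations at real points $\lambda$ with $\eta(\lambda)\neq0$ span the dual of $V(\eta)$. Choose distinct such points $\lambda_1,\dots,\lambda_k$ whose evaluations have rank $\min\{k,\rho(\eta)\}$. Let $\bar A=\operatorname{diag}(\lambda_i)$, and let $\bar B$ have the rows $\eta(\lambda_i)^\top$. Then $\mathcal C_\nu(\bar A,\bar B)$ represents $\phi\mapsto((\eta^\top\phi)(\lambda_i))_i$, so its rank is at least $r-n+k$.

Now append $n-k$ decoupled states, each with a new eigenvalue $\lambda$ and a nonzero input row $\beta^\top$. Each adds the row $[\beta^\top\ \lambda\beta^\top\cdots\lambda^{\nu-1}\beta^\top]$ to $\mathcal C_\nu$. Such rows span $\mathbb R^{m\nu}$, so each can be chosen to raise the rank until it equals $m\nu$. The resulting pair $(A,B)$ has $\operatorname{rank}\mathcal C_\nu(A,B)\ge r$ and is controllable by the Hautus test.

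Extend $u$ by zeros. For $i\in[1,k]$, put
$$g_i(z)=\frac{\eta(z)-\eta(\lambda_i)}{z-\lambda_i},\qquad \zeta_i(t)=x_i(t)+g_i(\sigma)^\top u(t),$$
and choose $x_i(0)$ such that $\zeta_i(0)=0$. Then $\zeta_i(t+1)=\lambda_i\zeta_i(t)+\eta(\sigma)^\top u(t)$. Take $w\neq0$, supported on $[1,k]$, with $\sum_iw_i\lambda_i^j=0$ for $j\in[0,k-2]$. We obtain
$$\sum_iw_i\zeta_i(t)=\sum_{\tau=0}^{t-k}\Big(\sum_iw_i\lambda_i^{t-1-\tau}\Big)\eta(\sigma)^\top u(\tau).$$
This vanishes for $t\le T-L$, since then $\tau\le T-1-e$. Moreover, $g_i$ is a combination of terms $z^a\lambda_i^j$ with $a+j\le e-1$, whose coefficients do not depend on $i$. So $v=\sum_iw_ig_i$ has degree at most $e-k=L-1$. Therefore (7) holds and (3) fails.

Finally, let $w^\top$ be the first row of $C$ and let $D=0$. Then (7) is a linear relation satisfied by all columns in (2). The free response from a state not orthogonal to $w$ violates it, so (2) fails. ∎

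The next lemma links the kernels to the length of the input. Descriptions of Hankel kernels by shifts of finitely many generators are classical [11]. We prove the version that we need.

**Lemma 6.** *For every $u_{[0,T-1]}$ there are integers $0\le d_1\le\dots\le d_{m+1}$ with sum $T+1$, and vectors $f_i\in\mathcal P_{d_i}^m$, such that:*

*(a) $\mathcal K_e=\sum_i\mathcal P_{e-d_i}f_i$ for all $e\ge0$;*

*(b) $\operatorname{rank}[f_1(\lambda)\ \cdots\ f_j(\lambda)]\ge j-1$ for all $j$ and all $\lambda\in\overline{\mathbb C}$;*

*(c) $f_1,\dots,f_m$ are linearly independent over $\mathbb R(z)$.*

*Proof.* Let $U=\sum_{t=0}^{T-1}u(t)z^{T-t}$ and $g=(U,1,z^{T+1})\in\mathbb R[z]^{m+2}$. For $\eta\in\mathcal P_e^m$ and $t\in[0,T-1-e]$, the coefficient of $z^{T-t}$ in $\eta^\top U$ is $\eta(\sigma)^\top u(t)$. Thus $\eta\in\mathcal K_e$ if and only if $\eta^\top U+\alpha+z^{T+1}\beta=0$ for some $\alpha,\beta\in\mathcal P_e$.

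Let $d_i$ be the minimal indices of $g$, and let $f_i$ consist of the first $m$ entries of the $i$th minimal basis vector. Then (F3) gives the sum and (F1) gives (a). For each $\lambda\in\overline{\mathbb C}$, the vectors in $\ker g(\lambda)^\top$ whose first $m$ entries vanish form a line. So (F2) gives (b).

If (c) failed, the rational span of $f_1,\dots,f_m$ would project injectively onto some $m-1$ coordinates. Since $d_{m+1}\ge1$, part (a) would give $\dim\mathcal K_T\le(m-1)(T+1)+T$. This contradicts $\mathcal K_T=\mathcal P_T^m$. ∎

Condition (6) allows the rank to grow by one per degree. The key to the lower bound is that, once enough generators are present, it must grow by two.

**Lemma 7.** *Let $e\ge1$ and $j\in[1,m]$ satisfy $d_j\le e$ and $\rho_{e-1}<e+\nu-1$. Put $\delta=\lfloor\rho_{e-1}/\nu\rfloor$. Then*
$$\rho_e\ge\rho_{e-1}+\min\{2,\,j-\delta\}.$$

*Proof.* Since $\rho_e\ge\rho_{e-1}$, we may assume $j>\delta$. Let $N=e+\nu-1$. Take $\eta\in\mathcal K_{e-1}$ with $\rho(\eta)=\rho_{e-1}$, and write $V=V(\eta)\subseteq\mathcal P_{N-1}$ and $W=W(\eta)$. At every point of $\overline{\mathbb C}$, the values of the elements of $W$ span a space of dimension at least $m-\delta$. This is clear if $\eta=0$, and otherwise follows from (5) and (F2).

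By Lemma 6(c), the vectors $f_1(\lambda),\dots,f_j(\lambda)$ are independent for all but finitely many real $\lambda$. For such $\lambda$ and for $\xi\in\mathcal K_e$, consider
$$\Phi_{\lambda,\xi}:W\to\mathcal P_N/(z-\lambda)V,\qquad\phi\mapsto\xi^\top\phi.$$
Applying (1) to $(z-\lambda)\eta+\varepsilon\xi\in\mathcal K_e$ yields
$$\rho_e\ge\rho_{e-1}+\operatorname{rank}\Phi_{\lambda,\xi}.$$
Evaluation at $\lambda$ is well defined on the quotient. As $\xi$ varies, the resulting functionals $\phi\mapsto\xi(\lambda)^\top\phi(\lambda)$ on $W$ span a space of dimension at least $j-\delta$. In particular, some $\Phi_{\lambda,\xi}$ is nonzero. This settles the case $j-\delta=1$.

Let $j-\delta\ge2$, and suppose that all these maps have rank at most one. In a linear space of maps of rank at most one, either all maps vanish on a common hyperplane or all take values in a common line. For fixed $\lambda$, the first alternative is excluded by the functionals above. Hence
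$$Q:=\operatorname{span}\{\xi^\top\phi\mid\xi\in\mathcal K_e,\ \phi\in W\}\subseteq\mathcal P_N$$
has a one-dimensional image in the quotient, on which evaluation at $\lambda$ is nonzero. Consequently,
$$q\in Q\text{ and }q(\lambda)=0\quad\Longrightarrow\quad q/(z-\lambda)\in V.\tag{8}$$

By Lemma 6(b), at every point of $\overline{\mathbb C}$ the values of $\mathcal K_e$ span a space of dimension at least $j-1>\delta$. They cannot all annihilate the values of $W$. So the elements of $Q$ have no common zero in $\overline{\mathbb C}$. We can therefore choose $q_1\in Q$ of degree $N$, and $q_2\in Q$ vanishing at no root of $q_1$. By (8),
$$\frac{q_1(z)q_2(\lambda)-q_2(z)q_1(\lambda)}{z-\lambda}=\sum_{a,b=0}^{N-1}\beta_{ab}z^a\lambda^b$$
belongs to $V$ for infinitely many $\lambda$. The matrix $(\beta_{ab})$ is the Bézout matrix of two coprime polynomials of maximal degree $N$, and so it is nonsingular [12]. Hence $V=\mathcal P_{N-1}$, contradicting $\rho_{e-1}<N$. ∎

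For the upper bounds, we shorten the gaps in the persistently exciting pulse train of [13]. Given $a_0,\dots,a_m\in[0,r-1]$, set
$$t_0=-1,\qquad t_{j+1}=t_j+n+L-a_j.$$
The associated *pulse train* has length $T=t_{m+1}=T_{\rm pe}-\sum_ja_j$. It is given by $u(t_j)=\mathbf e_j$ for $j\in[1,m]$, and $u(t)=0$ otherwise.

**Lemma 8.** *The pulse train is universal for $\mathcal M_{\nu,r}$ in each of the following cases:*

*(a) $a_j=\lceil r/2\rceil-\nu\ge0$ for all $j$;*

*(b) $\nu=1$, $r$ is even, $a_0=r-1$, and $a_j=r/2-1$ for $j\ge1$;*

*(c) $a_j=\max\{r-(j+1)\nu,0\}$ for all $j$.*

*Proof.* Let $\tau\in[0,r-1]$, $e=n+L-1-\tau$ and $\eta\in\mathcal K_e$. By Lemma 5, we must show that $\rho(\eta)\le r-1-\tau$.

Suppose that $i\in[0,e]$ satisfies $i\ge a_j-\tau$ and $e-i\ge a_{j-1}-\tau$. Then the window $[t_j-i,t_j-i+e]$ lies strictly between $t_{j-1}$ and $t_{j+1}$, so the coefficient of $z^i$ in the $j$th entry of $\eta$ is zero. Thus this entry involves only the lowest $a_j-\tau$ and the highest $a_{j-1}-\tau$ monomials of $\mathcal P_e$, where negative counts mean none.

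In case (a), $\eta=0$ if $\tau\ge a_0$. Otherwise $V(\eta)$ lies in the span of at most $2(a_0-\tau+\nu-1)\le r-1-2\tau$ monomials.

In case (b), $\eta=0$ if $\tau=r-1$. Otherwise, counting the first entry separately gives $\rho(\eta)\le1+2\max\{r/2-1-\tau,0\}\le r-1-\tau$.

In case (c), the $j$th entry vanishes unless $j\nu\le r-1-\tau$, and each entry contributes at most $\nu$ to $\rho(\eta)$. ∎

*Proof of Theorem 4.* Let $u_{[0,T-1]}$ be universal and put $h_i=d_i-e_0$. These integers are nondecreasing, and they are positive because $\mathcal K_{e_0}=\{0\}$ and $f_1\neq0$. By Lemma 6,
$$T_{\rm pe}-T=(m+1)r-(h_1+\dots+h_{m+1}).\tag{9}$$
By (6), the hypothesis on $\rho_{e-1}$ in Lemma 7 holds for all $e\in[e_0+1,e_0+r-1]$. So far, $\nu$ may be arbitrary.

Now let $\nu=1$. We claim that
$$\text{for every }q\in[1,r]\text{ there is }i\in[1,q]\text{ with }2h_i\ge q+i.\tag{10}$$
This holds for $q=1$. Let $q\ge2$ and suppose that $2h_i\le q+i-1$ for all $i\le q$. We show by induction that $\rho_{e_0+t}\ge2t-q+2$ for $t\in[0,q-1]$. The inequality is trivial if $j:=2t-q+2\le0$, which includes $t=0$. Otherwise $j\in[1,q]$ and $2h_j\le2t+1$, so $h_j\le t$. Lemma 7 gives
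$$\rho_{e_0+t}\ge\min\{\rho_{e_0+t-1}+2,\ j\}=j.$$
At $t=q-1$ this contradicts (6), which proves (10).

For $i$ and $q$ as in (10), monotonicity gives $h_i+\dots+h_q\ge i+\dots+q$. Removing such blocks successively, starting from $q=r$, we obtain $h_1+\dots+h_r\ge r(r+1)/2$. Also, (10) with $q=r$ gives $h_l\ge\lceil(r+1)/2\rceil$ for all $l>r$. By (9), $T_{\rm pe}-T$ is at most the right-hand side of (4).

For odd $r$, that right-hand side equals $(m+1)(r-1)/2$, which is attained by Lemma 8(a). For even $r$, it equals $r-1+m(r/2-1)$, which is attained by Lemma 8(b). For $r=m$, it equals $\lceil m^2/2\rceil-1$. ∎

## IV. Discussion and Further Results

### A. A bound on the controllability index

If $m$ is small compared with $n$, the saving in Theorem 4 is modest. Knowledge of the controllability index can save a number of samples proportional to $n$.

**Theorem 9.** *Let $m\ge2$, $1\le\nu\le r\le\min\{n,m\nu\}$, and $\gamma=(m-2)(m-3)/2$.*

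*(a) We have*
$$\tfrac12(m+1)(r-2\nu)\le T_{\rm pe}-T_{\nu,r}\le\tfrac12(m+1)(r+3\nu).$$

*(b) If $2\nu\ge(m+1)(1+\gamma+m\nu-r)$, then*
$$T_{\rm pe}-T_{\nu,r}=(m-1)r-\tbinom m2\nu.$$
*In particular, if $n\ge m^4/2$ and $\nu=\lceil n/m\rceil$, then*
$$T_{\nu,n}=(m+1)L+2n-1+\tbinom m2\lceil n/m\rceil.$$

Part (b) needs a second rank estimate. Its first two steps adapt the descent argument behind the Grauert–Mülich theorem for vector bundles [14]. We do not use that theorem itself.

**Lemma 10.** *Let $j\in[2,m]$ and $e\ge d_j$. If $\rho_e<\min\{j\nu,\ e+\nu-\gamma\}$, then there is $\delta\in[2,j-1]$ such that*
$$\rho_e\ge\delta\nu+(e-d_{\delta-1})+(e-d_{\delta+1})-\gamma.$$

*Proof.* Put $F=[f_1\ \cdots\ f_j]$ and $b_i=e-d_i$. Let $\pi$ be generic in $\Pi=\mathcal P_{b_1}\times\dots\times\mathcal P_{b_j}$, and let $\eta=F\pi\in\mathcal K_e$.

By Lemma 6, the condition $\eta(\lambda)=0$ has codimension $j\ge2$ in the complexification of $\Pi$, except at finitely many $\lambda\in\overline{\mathbb C}$, where the codimension is still positive. Hence $\eta$ has no zero in $\overline{\mathbb C}$, and its minimal indices $c_i$ sum to $e$. They are the same for all generic $\pi$, since finitely many ranks determine them.

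Let $\mu\ge\nu$ be the least integer that is not a minimal index. Put
$$\delta=1+\#\{i\mid c_i>\mu\},\qquad s=\textstyle\sum_{c_i<\mu}c_i.$$
By (5), at most $j-2$ indices are at least $\nu$, so $\delta\le j-1$. The indices in $[\nu,\mu-1]$ take every value in that interval. Their total excess over $\nu$ is therefore at most $(j-2)(j-3)/2\le\gamma$, and (5) gives
$$\rho_e\ge\delta\nu+s-\gamma.$$
If $\delta=1$, then $s=e$, contrary to the hypothesis. So $\delta\ge2$ and $s<e$. It remains to prove that $s\ge b_{\delta-1}+b_{\delta+1}$.

*Step 1: the low-degree kernel at $\lambda$ depends only on $\lambda$ and $\pi(\lambda)$.* Let
$$Z(\pi)=\{\phi\in\mathcal P_{\mu-1}^m\mid\eta^\top\phi=0\},\qquad E(\lambda,\pi)=\{\phi(\lambda)\mid\phi\in Z(\pi)\}.$$
For real $\lambda$, the space $E(\lambda,\pi)$ has dimension $m-\delta$. Take $\pi'$ with entries in $\mathcal P_{b_i-1}$, put $\xi=F\pi'$, and let $\phi\in Z(\pi)$.

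The generic $\pi$ maximizes the rank of multiplication by $(F\pi)^\top$ on $\mathcal P_{\mu-1}^m$. Applying (1) in the directions $\pi'$ and $z\pi'$ gives $\alpha_1,\alpha_2\in\mathcal P_{\mu-1}^m$ with
$$\xi^\top\phi=\eta^\top\alpha_1,\qquad z\xi^\top\phi=\eta^\top\alpha_2.$$
Since $\mu$ is not a minimal index, (F1) gives $z\alpha_1-\alpha_2=z\alpha_3+\alpha_4$ with $\alpha_3,\alpha_4\in Z(\pi)$. Then $\alpha=\alpha_1-\alpha_3$ lies in $\mathcal P_{\mu-2}^m$ and satisfies $\eta^\top\alpha=\xi^\top\phi$.

The rank is locally constant, so $\phi$ extends to a smooth family $\phi_\varepsilon\in Z(\pi+\varepsilon(z-\lambda)\pi')$. Differentiating at $\varepsilon=0$ gives $\eta^\top\dot\phi+(z-\lambda)\xi^\top\phi=0$. Thus $\dot\phi+(z-\lambda)\alpha\in Z(\pi)$, and so $\dot\phi(\lambda)\in E(\lambda,\pi)$. In other words, $E(\lambda,\pi)$ has zero derivative in every direction of $\Pi$ that fixes $\pi(\lambda)$.

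The ratios of the Plücker coordinates of $E(\lambda,\pi)$ are rational in $\lambda$ and the Taylor coefficients of $\pi$ at $\lambda$. By the above, they are rational functions of $\lambda$ and $X=\pi(\lambda)$ alone. They define a subspace $E\subseteq\mathbb R(z,X)^m$ of dimension $m-\delta$ that annihilates $FX$. Clearing denominators, we obtain a Plücker vector $\omega(z,X)$ of $E$ whose entries are polynomials without a common factor.

*Step 2: the degree of $\omega$.* The common zeros of these entries have codimension at least two in $\mathbb C^{1+j}$. By a dimension count, the graph of a generic $\pi$ avoids them, so the entries of $\omega(z,\pi(z))$ are coprime. This vector is proportional to the vector of maximal minors of the first $m-\delta$ minimal basis vectors of $\eta$. By (F2), the latter has coprime entries and degree $s$. Hence $\omega(z,\pi(z))$ has degree $s$.

Give $z$ weight $1$ and $X_i$ weight $b_i$. The leading coefficients of $\pi$ are generic, so $\omega$ has weighted degree $s$.

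*Step 3: reduction to a square matrix.* Take a generic $S\in\mathbb R^{m\times(\delta+1)}$ and put $G=S^\top[f_1\ \cdots\ f_{\delta+1}]$. Then
$$\det G\ne0\quad\text{and}\quad\operatorname{rank}G(\lambda)\ge\delta\ \text{ for all }\lambda\in\overline{\mathbb C},\tag{11}$$
where $G(\infty)$ has the columns $S^\top f_i(\infty)$. Indeed, where $f_1(\lambda),\dots,f_{\delta+1}(\lambda)$ are independent, a rank drop of two has codimension four in $S$, which exceeds the dimension of the set of $\lambda$. At the finitely many other points, we use Lemma 6(b).

By Cramer's rule, $E$ contains a nonzero vector $S\psi$ in which the entries of $\psi$ are constant linear combinations of those of $\omega$. Thus $\psi$ has weighted degree at most $s$, and $\psi^\top S^\top FX=0$.

For each $i>\delta+1$ in turn, divide $\psi$ by the largest possible power of $X_i$ and set $X_i=0$. Then take a nonzero homogeneous component in $X$ and remove the common factor of its entries. None of this raises the weighted degree. With $X=(X_1,\dots,X_{\delta+1})$, we now have
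$$\psi^\top GX=0,\tag{12}$$
where $\psi\neq0$ has no common factor and is homogeneous in $X$ of some degree $\kappa$.

*Step 4: $\kappa\ge2$.* Since $\det G\ne0$, we have $\kappa\ne0$. Suppose that $\psi=R(z)X$. By (12), $G^\top R$ is skew-symmetric, and hence so is $\Omega=RG^{-1}\neq0$. A nonzero skew-symmetric matrix has rank at least two, so by (11) its product with $G(\lambda)$ is nonzero for every $\lambda\in\overline{\mathbb C}$.

Apply this to the leading Laurent coefficient of $\Omega$ at a finite pole. Since $R=\Omega G$ has no poles, neither does $\Omega$. Now apply it to the leading coefficient of the polynomial $\Omega$ and to $G(\infty)$. It follows that some column $i$ of $R$ has degree at least $d_i$. Then $\psi$ has weighted degree at least $d_i+b_i=e>s$, a contradiction.

*Step 5: $\psi$ involves some $X_i$ with $i\le\delta-1$.* Otherwise, (12) forces $G^\top\psi$ to be proportional to $\theta=(0,\dots,0,X_{\delta+1},-X_\delta)^\top$. Since $\psi$ has no common factor, $\operatorname{adj}(G^\top)\theta$ is then a nonzero polynomial multiple of $\psi$. This gives $\kappa\le1$, a contradiction.

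By Steps 4 and 5, $\psi$ contains a monomial of weight at least $b_{\delta-1}+b_{\delta+1}$. Hence $s\ge b_{\delta-1}+b_{\delta+1}$. ∎

*Proof of Theorem 9.* The savings claimed in (a) and (b) are attained by Lemma 8(a) and 8(c), respectively. If $\lceil r/2\rceil<\nu$, the first inequality in (a) is trivial. For the reverse bounds, take a universal input and define $h_i$ as in (9).

(a) Let $\bar q=\lfloor r/\nu\rfloor\le m$. We claim that for every $q\in[1,\bar q]$ there is $i\le q$ with $2h_i\ge\nu(q+i-3)$. For $q\le2$, take $i=1$.

Suppose that the claim fails for some $q\ge3$. We show by induction that
$$\rho_{e_0+t}\ge\beta_t:=2t+2-(q-1)\nu\quad\text{for }t\in[0,(q-1)\nu-1].$$
This is trivial if $\beta_t\le0$, which includes $t=0$. Otherwise let $j=1+\lceil\beta_t/\nu\rceil\le q$. Then $2h_j<(q-1)\nu+(j-2)\nu\le2t+1$, so $h_j\le t$. Lemma 7 and monotonicity of $\rho_e$ give
$$\rho_{e_0+t}\ge\min\{\rho_{e_0+t-1}+2,\ (j-1)\nu\}\ge\beta_t.$$
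For the last value of $t$, this contradicts (6).

Removing blocks as before yields $h_1+\dots+h_{\bar q}\ge\nu\bar q(\bar q-2)/2$. By monotonicity, the mean of all $m+1$ numbers $h_i$ is at least $\nu(\bar q-2)/2\ge(r-3\nu)/2$. Now use (9).

(b) The hypothesis implies $\nu\ge1+2\gamma$ and $r>(m-1)\nu$. Combining Lemma 10 with (6) gives the following: if $j\in[2,m]$ and $h_j\le t<\min\{j\nu,r\}$, then
$$h_{\delta-1}+h_{\delta+1}\ge t+\delta\nu-\gamma\quad\text{for some }\delta\in[2,j-1].\tag{13}$$
Note also that a block $h_{\delta-1},h_\delta,\dots$ of at least four terms has mean at least $(h_{\delta-1}+h_{\delta+1})/2$.

We first prove by induction that
$$h_1+\dots+h_q\ge\nu q(q+1)/2\quad\text{for }q\in[0,m-1].\tag{14}$$
Since $\rho(f_1)\ge\nu$, condition (6) gives $h_1\ge\nu$. Let $q\ge2$. The induction step is immediate if $h_q\ge q\nu$. Otherwise, apply (13) with $j=q$ and $t=q\nu-1$.

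- If $\delta\le q-2$, the block $h_{\delta-1},\dots,h_q$ has mean at least $(q+\delta-1)\nu/2$.
- If $\delta=q-1$, then $h_{\delta+1}\le t$ gives $h_\delta\ge h_{\delta-1}\ge\delta\nu-\gamma$. The block has sum at least $(3\delta+1)\nu-1-2\gamma\ge3\delta\nu$.

In both cases its sum is at least $\sum_{l=\delta-1}^ql\nu$. Adding (14) for $\delta-2$ completes the induction.

By (9), it remains to show that $h_1+\dots+h_{m+1}\ge\binom m2\nu+2r$. If $h_m\ge r$, this follows from (14). Otherwise, apply (13) with $j=m$ and $t=r-1$. The block $h_{\delta-1},\dots,h_{m+1}$ has $k=m-\delta+3\in[4,m+1]$ terms. Its sum is at least
$$\frac k2\big((m+\delta)\nu-(1+\gamma+m\nu-r)\big)\ \ge\ \frac k2(m+\delta)\nu-\nu\ =\ \sum_{l=\delta-1}^{m-1}l\nu+2m\nu.$$
Since $m\nu\ge r$, adding (14) for $\delta-2$ proves the bound.

Finally, for $r=n$ and $\nu=\lceil n/m\rceil$ we have $(m+1)(1+\gamma+m\nu-r)\le(m+1)(m+\gamma)\le m^3$. This is at most $2\nu$ when $n\ge m^4/2$. ∎

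Theorem 9 also limits what other structural knowledge can achieve. If $n=m\nu$, the pairs $(A,B)$ occurring in $\mathcal M_{\nu,n}$ form a single dense orbit under state feedback and changes of state and input coordinates [15]. Every nonempty open set of pairs that is invariant under these operations contains this orbit. Therefore, no prior knowledge of this kind can save more than $(m+1)(n+3\nu)/2$ samples.

### B. Generic inputs gain nothing

Persistency of excitation is achieved by almost every input of length $T_{\rm pe}$. In contrast, the savings above require specially structured inputs.

**Proposition 11.** *If $L\le T<T_{\rm pe}$, the inputs of length $T$ that are universal for $\mathcal M_{\nu,r}$ form a set of measure zero.*

*Proof.* By Lemma 5 the set is semialgebraic, so it suffices to show that its complement is dense. Any input $u$ of length $T$ has a nonzero $\eta\in\mathcal K_{n+L-1}$. The equations $\eta(\sigma)^\top u(t)=0$, $t\in[0,T-n-L]$, are linearly independent in $u$. Hence, every $\eta'\in\mathcal P_{n+L-1}^m$ close to $\eta$ annihilates some $u'$ close to $u$.

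A generic $\eta'$ has $\rho(\eta')\ge r$, because this holds for the vector with entries $z^{\min\{(j-1)\nu,\,r-\nu\}}$, $j\in[1,m]$. The corresponding $u'$ violates (6). ∎

### C. Identification and spectral knowledge

For an open set of prior knowledge, the data $(u_{[0,T-1]},x_{[0,T]})$ determine $(A,B)$ exactly when (3) holds with $L=1$ [5, Prop. 5]. By Lemma 5, our results are thus also statements about the shortest offline identification experiment. For example, identifying every system with a square invertible $B$, from every initial state, takes exactly $(n+1)^2-\lceil n^2/2\rceil$ input samples. An online design needs only $2n$ [7].

The eigenvalues in the proof of Lemma 5 can be taken from any open real interval. For universality in the sense of Definition 3, the lower bounds therefore persist if $A$ is additionally known to be diagonal and stable.

## V. Numerical Examples

**Example 12.** Let $n=m=r=3$ and $L=\nu=1$, so that $T_{\rm pe}=15$. Lemma 8(a) gives the input
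$$0,\ 0,\ \mathbf e_1,\ 0,\ 0,\ \mathbf e_2,\ 0,\ 0,\ \mathbf e_3,\ 0,\ 0$$
of length $11$. Here $\mathcal K_2=\{0\}$, and $\mathcal K_3$ is spanned by $z^3\mathbf e_1$, $\mathbf e_1-z^3\mathbf e_2$, $\mathbf e_2-z^3\mathbf e_3$ and $\mathbf e_3$. Thus $\rho_3=2$, and (6) holds.

If the last sample is dropped, $\mathcal K_3$ contains $\eta=(z^3,1,z-z^3)$, for which $\rho(\eta)=3$. The construction in Lemma 5 yields
$$A=\begin{bmatrix}0&0&0\\0&1&0\\0&0&2\end{bmatrix},\qquad B=\begin{bmatrix}0&1&0\\1&1&0\\8&1&-6\end{bmatrix},\qquad x(0)=\begin{bmatrix}-1\\-1\\-1\end{bmatrix},$$
with $\det B=6$. The state trajectory is as follows.

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $x_1$ | −1 | 0 | 0 | 0 | 0 | 0 | 1 | 0 | 0 | 0 | 0 |
| $x_2$ | −1 | −1 | −1 | 0 | 0 | 0 | 1 | 1 | 1 | 1 | 1 |
| $x_3$ | −1 | −2 | −4 | 0 | 0 | 0 | 1 | 2 | 4 | 2 | 4 |

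The relation $x_1-2x_2+x_3+2u_1-2u_3=0$ holds for $t\le9$, and only the eleventh sample breaks it. By Theorem 4, every input of length $10$ fails in this way for some system with invertible $B$. The formula in Theorem 9(b) would give length $12$ here, so its hypothesis cannot be dropped.

**Example 13.** For $L=1$, Theorems 4 and 9(b) give the following exact values.

| $n$ | $m$ | Prior knowledge besides controllability | $T_{\rm pe}$ | Shortest universal input |
|---|---|---|---|---|
| 10 | 4 | $\operatorname{rank}B=4$ | 54 | 47 |
| 10 | 10 | $\operatorname{rank}B=10$ | 120 | 71 |
| 30 | 3 | controllability index 10 | 123 | 93 |
| 40 | 4 | controllability index 10 | 204 | 144 |

## VI. Conclusions

For controllable systems whose input matrix has full column rank, exactly $\lceil m^2/2\rceil-1$ samples can be saved relative to persistency of excitation. For $m\ge2$, a bound $\nu$ on the controllability index saves between $(m+1)(n-2\nu)/2$ and $(m+1)(n+3\nu)/2$ samples. We found the exact saving when $\nu=\lceil n/m\rceil$ and $n\ge m^4/2$.

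The exact value of $T_{\nu,r}$ for $\nu\ge2$ outside the range of Theorem 9(b) is not determined here. In particular, we do not know whether a pulse train is always optimal.
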